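# Differentially Private Model-X Knockoffs at Logarithmic Cost via an Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case sample cost of making the model-X knockoff filter differentially private. Tao and Javanmard (2025) release a private data matrix on which knockoffs still control the false discovery rate (FDR). Their power guarantee covers Lasso-based statistics in a linear model with independent covariates. With $p$ variables, linear sparsity and constant privacy loss, it needs about $p^3$ records.

We show that a data-level release can avoid any polynomial overhead. Take any knockoff statistic on $n$ records, any known covariate distribution, and a response with $K$ values. From $O(n(1+\log(nK)/\epsilon))$ records, a purely $\epsilon$-private mechanism produces $n$ synthetic records on which every knockoff statistic controls the FDR exactly. The given statistic keeps its power, up to an arbitrarily small constant slack, under every conditional law of the response. The result extends to bounded regression functions with Gaussian noise.

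We prove a matching lower bound, which holds even for approximately private procedures that publish only the selected set. One release can serve $m$ statistics at a further factor $O(\log m)$, and for $\epsilon\le1$ a purely private release needs $\Omega(n\log m)$ records. The main tool is that the maximizer of a certain information functional is automatically private. Our mechanism is not computationally efficient.

## 1 Introduction

### 1.1 Private Variable Selection with FDR Control

Variable selection on confidential data must limit both false discoveries and disclosure about individuals. The knockoff filter (Barber and Candès, 2015) addresses the first requirement. Its model-X version (Candès et al., 2018) assumes that the covariate distribution is known. In return, the analyst may score variables with any algorithm, and the response may depend on them in any way. Differential privacy (DP) addresses the second requirement.

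Private FDR control from $p$-values was developed by Dwork et al. (2021) and Xia and Cai (2023). For knockoffs, Pournaderi and Xiang (2021) perturb second moments. Cai et al. (2025) perturb the knockoff statistics, which must have small worst-case sensitivity. Gu and Cai (2026) obtain minimax rates for the related problem of private exact support recovery in linear models.

Our starting point is the work of Tao and Javanmard (2025). They apply a Johnson–Lindenstrauss transform to the matrix of covariates, knockoffs and responses, and publish the result once. Later analyses then consume no privacy budget. Their power analysis concerns functions of a debiased Lasso in a linear model with independent covariates. When a constant fraction of the variables is non-null and $\epsilon=1$, it requires about $p^3$ records (their Example 2 and Corollary 3). Without privacy, order $p$ records suffice. They leave power in nonlinear models open (their Remark 1).

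We ask how far such a guarantee can be improved. If an arbitrary knockoff analysis works on $n$ raw records, how many records are needed for a private release on which it still works?

### 1.2 Tailored Mechanisms vs. Black-Box Mechanisms

An arbitrary statistic has no useful sensitivity bound. The standard remedy is to evaluate it on disjoint blocks of $n$ records and aggregate privately (Nissim et al., 2007; see Steinke and Steinke, 2025, for scalar statistics). Applied directly, the known aggregation methods lose a polynomial factor.

- Averaging bounded block statistics and then peeling, as in Cai et al. (2025), needs order $\sqrt{s_0}\log p$ blocks to find $s_0$ variables.
- Query release can treat each block as one data point, but the logarithm of the universe size is then at least of order $n$. Private multiplicative weights (Hardt and Rothblum, 2010) gives order $n^{3/2}$ records under approximate privacy. The optimal pure-privacy rate of Fitzsimons (2026) gives order $n^2$.

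These methods protect an entire block, although only one record needs protection. They also make no use of the known covariate distribution, a kind of public information that helps in private learning and query release (Beimel et al., 2013; Bassily et al., 2020).

### 1.3 The Information Bottleneck

If the covariate distribution is known and the response takes $K$ values, then after slight smoothing one record changes a log-likelihood ratio by only $O(\log(nK))$. A posterior sample is therefore private with a loss of that order (Dimitrakakis et al., 2014; Wang et al., 2015). Reducing this loss to a constant by subsampling would again cost a polynomial factor.

We instead choose a summary $T$ of the blocks $D=(A_1,\dots,A_k)$ to maximize

$$\Phi(T)=\beta\sum_{b=1}^k I(T;A_b)-I(T;D).\tag{1}$$

Such functionals underlie the information bottleneck (Tishby et al., 1999) and correlation explanation (Ver Steeg and Galstyan, 2014), and their stationarity equations are known. Mir (2012) observed that rate-distortion optimizers are exponential mechanisms. The use of conditioning to remove correlation appears in Raghavendra and Tan (2012).

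Our new step is to show that the privacy loss of the maximizer of (1) bounds itself. The bound involves the likelihood ratio of one record and does not grow with the block length.

### 1.4 Our Contribution and Overview

- We construct a purely private synthetic data matrix on which every knockoff statistic controls the FDR in finite samples (Theorems 2 and 3).
- We show that $m$ statistics named in advance keep their $n$-sample power, up to a small constant slack, when the release is built from $O(n(1+\log(nK)/\epsilon)\log(2m))$ records (Theorem 4). The bound does not involve the dimension, the sparsity, the dependence among covariates, or any sensitivity.
- We prove that the factor $1+\log(nK)/\epsilon$ is optimal among all private selection procedures (Theorem 5 and Corollary 1). In the worst case, releasing data therefore costs the same as releasing only the selected variables, up to a constant.
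- We prove that the sample size must grow with the number of analyses that a release serves (Theorem 6).

Section 2 fixes the setting. Section 3 constructs the release, Section 4 analyzes its power, and Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2 Preliminary

**Notation.** Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $\circ$ is the coordinatewise product. We write $n$ for the sample size of the non-private analysis and $N$ for the number of records used by the private one. The letters $C,C_1,C_2,c,n_0,m_0$ denote positive absolute constants.

### 2.1 Knockoffs, FDR and Power

A record is $z=(X,\widetilde X,y)\in\mathbb R^{2p+1}$, and records are i.i.d. with law $P$. For $g\in\{\pm1\}^p$, the *swap* $gz$ exchanges $X_j$ and $\widetilde X_j$ whenever $g_j=-1$. Swaps act on datasets row by row, and on laws by pushforward.

The vector $\widetilde X$ is a model-X knockoff. That is, the law $\nu$ of $(X,\widetilde X)$ is invariant under all swaps, and $\widetilde X$ is independent of $y$ given $X$. Let $S_0$ be the set of $j$ such that $y$ and $X_j$ are dependent given $X_{-j}$, and let $s_0=|S_0|$. A *null swap* is a sign vector $\chi$ equal to $1$ on $S_0$. By Candès et al. (2018, Lemma 3.2),

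$$\chi P=P\quad\text{for every null swap }\chi.\tag{2}$$

**Definition 1.** A *knockoff statistic* is a measurable, possibly randomized map $W$ from $n$ records to $\mathbb R^p$ such that $W(gA)\overset d=g\circ W(A)$ for every fixed dataset $A$ and swap $g$.

For $w\in\mathbb R^p$, put $R^\pm(t)=|\{j:\pm w_j\ge t\}|$. The filter at level $q\in(0,1)$ selects $\widehat S_q(w)=\{j:w_j\ge\widehat t_q(w)\}$, where

$$\widehat t_q(w)=\min\big\{t\in\{|w_1|,\dots,|w_p|\}\setminus\{0\}:\ 1+R^-(t)\le qR^+(t)\big\}$$

and $\min\emptyset=\infty$. We use the following guarantee (Barber and Candès, 2015, Theorem 2; Candès et al., 2018, Theorem 3.4). If a random vector $w$ satisfies $\chi\circ w\overset d=w$ for all null swaps $\chi$, then

$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat S_q(w)\setminus S_0|}{1\vee|\widehat S_q(w)|}\le q.\tag{3}$$

For $s_0\ge1$, define

$$\mathrm{TPP}_q(w)=\frac{|\widehat S_q(w)\cap S_0|}{s_0},\qquad \mathrm{Power}_q(W)=\mathbb E_{A\sim P^n}\,\mathrm{TPP}_q(W(A)).$$

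### 2.2 Differential Privacy and Dominated Models

**Definition 2.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in F)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in F)+\delta$ for all events $F$ and all $D,D'$ differing in one record. It is $\epsilon$-DP, or *purely* private, if $\delta=0$.

Post-processing preserves privacy (Dwork and Roth, 2014). We also use the exponential mechanism (McSherry and Talwar, 2007): if one record changes each score by at most $1$, then sampling an index with probability proportional to $\exp(\epsilon\cdot\text{score}/2)$ is $\epsilon$-DP.

Our power guarantee needs one assumption.

**Assumption 1.** There are a known swap-invariant probability measure $Q$ and a known $K\ge2$ such that $P\le KQ$.

If $\nu$ is known and $y$ takes values in a known set of size $K$, this holds for *every* conditional law of $y$, with $Q=\nu\otimes\mathrm{Uniform}$. Section 4.2 treats continuous responses.

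## 3 Methodology

### 3.1 Bottleneck Privatization

This subsection does not involve knockoffs. Let $\bar Q$ be a strictly positive law on a finite set $\mathcal C$, let $\gamma\in(0,1)$, and put

$$\mathcal P=\{\text{laws }\bar P\text{ on }\mathcal C:\ \gamma\bar Q\le\bar P\le K\bar Q\},\qquad L=\log(K/\gamma),\qquad\beta=\frac{\epsilon}{2(L+\epsilon)}.$$

**Lemma 1.** Let $\omega$ be a finite-valued random variable indexing laws $P_\omega\in\mathcal P$. Given $\omega$, let the blocks of $D=(A_1,\dots,A_k)$ be i.i.d. with law $P_\omega^n$. Then (1) has a maximizer among channels from $D$ to a finite set. Every maximizer $T$ has the following properties.

1. It is $\epsilon$-DP with respect to the $kn$ individual records.
2. For every function $U$ of $\omega$ with at most $M$ values, $\sum_b I(U;A_b\mid T)\le\beta^{-1}\log M$.

The proof is in Appendix A. The second property says that, given $T$, a typical block reveals little about any short question concerning $\omega$. A minimax argument, given in Appendix B, then removes the prior.

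**Theorem 1 (Private synthetic samples).** Let $\rho$ be a finitely supported random seed, and let $\psi_\rho(u,\cdot):\mathcal C^n\to[0,1]$ for $u\in[M]$ be arbitrary functions. There is an $\epsilon$-DP mechanism $\mathcal M:\mathcal C^{kn}\to\mathcal C^n$, which does not see $\rho$, such that for all $\bar P\in\mathcal P$,

$$\mathbb E_\rho\max_{u\in[M]}\Big[\mathbb E_{A\sim\bar P^n}\psi_\rho(u,A)-\mathbb E_{D\sim\bar P^{kn}}\psi_\rho(u,\mathcal M(D))\Big]\le\sqrt{\frac{(1+L/\epsilon)\log M}{k}}.$$

The right side depends on neither $n$ nor $|\mathcal C|$.

### 3.2 A Short Description of the Knockoff Filter

To obtain exact FDR control, we will apply $\mathcal M$ after a random swap $g$. Power then depends on both $g$ and $S_0$, and listing all such pairs would make $\log M$ of order $p$. The next two lemmas compress $(g,S_0)$ to a constant number of bits. From now on, fix $\alpha\in(0,1/2)$ and put $\Lambda=100\alpha^{-3}$.

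**Lemma 2.** Fix $w\in\mathbb R^p$, a possibly empty set $S_0$, and $q\le1-\alpha$. Let $\chi$ be a uniformly random null swap. For every positive $r\ge4s_0/\alpha$,

$$\mathbb P\big(|\{j:|w_j|\ge\widehat t_q(\chi\circ w)\}|\ge r\big)\le e^{-r\alpha^2/32}.$$

This is at most $\alpha/8$ when $s_0\ge1$ and $r=\Lambda s_0$.

Write $\overline{\mathrm{TPP}}_q(w)=\mathbb E_\chi\mathrm{TPP}_q(\chi\circ w)$ for the average over null swaps.

**Lemma 3.** Let $r\ge1$ and $\mathcal I=[r/\Lambda,2r/\alpha]$. There are a finitely supported seed $\rho$, a set $\mathcal U$ with $\log|\mathcal U|\le C_1\alpha^{-6}$, and functions $\phi_\rho(u,\cdot):\mathbb R^p\to[0,1]$ for $u\in\mathcal U$, with the following property. For every $S_0$ with $s_0\in\mathcal I$, every swap $g$ and every $q\in(0,1-\alpha)$, there is a map $\rho\mapsto u(\rho)$ such that, for all $w$,

$$\overline{\mathrm{TPP}}_q(g\circ w)-2\alpha\ \le\ \mathbb E_\rho\,\phi_\rho(u(\rho),w)\ \le\ \overline{\mathrm{TPP}}_{q+\alpha}(g\circ w)+2\alpha.\tag{4}$$

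The proofs are in Appendices C and D.

### 3.3 The Release

Fix knockoff statistics $W^1,\dots,W^m$. Set $\gamma=\alpha/n$, so that $L=\log(nK/\alpha)$.

A finite partition of $\mathbb R$, applied to every coordinate, divides the record space into cells. Let $\mathcal C$ be the set of cells of positive $Q$-measure, and let $\bar Q$ be the induced law. We use two row-wise operations.

- *Smoothing*, written $A\mapsto\bar A$, replaces each record by its cell. With probability $\gamma$, or if the cell is not in $\mathcal C$, it substitutes a fresh draw from $\bar Q$.
- *Resampling*, written $\mathcal R$, replaces each cell by a draw from $Q$ conditioned on that cell.

Both commute with swaps in distribution. Hence $\bar W^\ell(a):=W^\ell(\mathcal R(a))$ is a knockoff statistic on $\mathcal C^n$. Under Assumption 1, the law of a smoothed record lies in $\mathcal P$, which is closed under swaps.

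**Lemma 4.** There is a partition such that, for every $P$ satisfying Assumption 1 with $s_0\ge1$, every $\ell$ and every $q$,

$$\mathbb E_{A\sim P^n}\mathrm{TPP}_q(\bar W^\ell(\bar A))\ge\mathrm{Power}_q(W^\ell)-2\alpha.$$

The proof is in Appendix E. We fix such a partition and put

$$k_0=\big\lceil C_2\alpha^{-2}\big(\log(2m/\alpha)+L/\epsilon\big)\big\rceil,\qquad k=\big\lceil\alpha^{-2}(1+L/\epsilon)(\log m+C_1\alpha^{-6})\big\rceil,$$

$$r_{\max}=\lceil64\alpha^{-3}\log(2K^n/\alpha)\rceil.$$

**Algorithm 1: Private synthetic knockoffs**

**Input:** $N=(k_0+k)n$ records; the public quantities $Q,K,\epsilon,\alpha$; statistics $W^1,\dots,W^m$.

1. Split the first $k_0n$ records into blocks $A_1,\dots,A_{k_0}$. For $0\le r\le r_{\max}$ let
$$f(r)=\max_\ell\big|\{b:|\widehat S_{1-\alpha}(W^\ell(A_b))|\ge r\}\big|,$$
and let $f(r_{\max}+1)=0$.
2. Draw $\widehat r\in\{0,\dots,r_{\max}\}$ by the exponential mechanism with score $\min\{f(r)-k_0\alpha/4,\ k_0\alpha/4-f(r+1)\}$. Replace $\widehat r$ by $1$ if it is $0$.
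3. Apply Lemma 3 with $r=\widehat r$. Let $\mathcal M$ be the mechanism of Theorem 1 for the functions $\psi_\rho((\ell,u),a)=\mathbb E\,\phi_\rho(u,\bar W^\ell(a))$, where the expectation is over the randomness of $\bar W^\ell$.
4. Smooth the remaining $kn$ records to obtain $\bar D$, and draw a uniform swap $g$.
5. **Return** $A^*=[X^*\ \widetilde X^*\ y^*]=\mathcal R\big(g\,\mathcal M(g\bar D)\big)$.

Steps 1 and 2 compute a private quantile in the manner of Smith (2011). Their purpose is to find the order of magnitude of $s_0$.

### 3.4 FDR Control

**Theorem 2 (FDR control).** For every knockoff statistic $W$, listed or not, and every $q\in(0,1)$, the selection $\widehat S_q(W(A^*))$ has FDR at most $q$. This remains true if the bound $P\le KQ$ fails.

*Proof.* Condition on $\widehat r$, which is independent of $\bar D$. Let $\chi$ be a null swap and put $g'=\chi\circ g$, which is again uniform. By (2), $\chi\bar D\overset d=\bar D$. Therefore

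$$\chi A^*\overset d=\mathcal R\big(g'\mathcal M(g'\chi\bar D)\big)\overset d=A^*.$$

Hence $\chi\circ W(A^*)\overset d=W(A^*)$, and (3) applies. ∎

### 3.5 Privacy

**Theorem 3 (Privacy).** Algorithm 1 is $\epsilon$-DP on all inputs.

*Proof.* Suppose the changed record is among the first $k_0n$. After fixing the randomness of the statistics, it changes each $f(r)$, and hence each score, by at most $1$. So $\widehat r$ is $\epsilon$-DP, and the later steps do not read that record.

Otherwise the law of $\widehat r$ is unchanged. Use the same $\widehat r$, the same $g$ and the same smoothing randomness on both inputs. The two versions of $g\bar D$ then differ in at most one record, and $\mathcal M$ is $\epsilon$-DP. ∎

Knockoffs are generated row by row, so the same guarantee holds for the original records $(X,y)$.

## 4 Analysis of Power

### 4.1 Power of an Arbitrary Statistic

We first show that the sparsity is located whenever there is power to preserve.

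**Lemma 5.** Suppose Assumption 1 holds and $\mathrm{Power}_q(W^\ell)\ge\alpha$ for some $\ell$ and some $q\le1-\alpha$. If $C_2$ is large enough, then $s_0\in[\widehat r/\Lambda,2\widehat r/\alpha]$ with probability at least $1-\alpha$.

The proof is in Appendix F. Our main result, proved in Appendix G, compares the power on the release with the power on $n$ raw records.

**Theorem 4 (Power).** Algorithm 1 uses

$$N\le C\alpha^{-2}\big(\log m+\alpha^{-6}\big)\Big(1+\frac{\log(nK/\alpha)}{\epsilon}\Big)\,n$$

records. For every $P$ satisfying Assumption 1 with $s_0\ge1$, every $\ell\in[m]$ and every $q\in(0,1-\alpha)$,

$$\mathbb E\,\mathrm{TPP}_{q+\alpha}(W^\ell(A^*))\ \ge\ \mathrm{Power}_q(W^\ell)-8\alpha.$$

The comparison holds separately at each $P$. A statistic that adapts to favorable structure on raw data therefore keeps that advantage on the release.

### 4.2 Examples

**Example 1 (Case–control studies).** Let $y$ be binary and let the covariates have any known joint law. Let $W$ be any knockoff statistic, for instance one built from a random forest or a neural network. For fixed $\alpha$ and $\epsilon\le1$, Theorem 4 gives $N=O(n\log(2n)/\epsilon)$, whatever the dimension.

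**Example 2 (Regression).** Let $y=F(X)+\xi$, where $|F|\le B$ and the noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent, with $\sigma\in[\sigma_-,\sigma_+]$. The conditional density of $y$ is at most

$$h(y)=\frac{1}{\sigma_-\sqrt{2\pi}}\exp\Big(-\frac{(|y|-B)_+^2}{2\sigma_+^2}\Big).$$

Take $Q$ to be the product of $\nu$ and the normalized $h$. Assumption 1 then holds for any $K\ge\max\{2,\int h\}$, where $\int h=\sigma_+/\sigma_-+2B/(\sigma_-\sqrt{2\pi})$. No structure is required of $F$.

**Example 3 (The model of Tao and Javanmard).** Take $F(X)=X^\top\theta_0$ with $\|\theta_0\|_2=1$ and constant $\sigma_\pm$. Let the covariates be independent, standardized and bounded by a constant, and let the knockoffs be independent copies. Then $K=O(\sqrt p)$. Suppose $s_0$ is a constant fraction of $p$ and $|\theta_{0,j}|\ge\mu\asymp p^{-1/2}$ on $S_0$.

The averages $X_j^\top y/n$ and $\widetilde X_j^\top y/n$ have means $\theta_{0,j}$ and $0$, and variances $O(1/n)$. By Chebyshev's inequality, both are within $\mu/4$ of their means for all but an expected fraction $O(p/n)$ of the indices. At such an index, $W_j=(|X_j^\top y|-|\widetilde X_j^\top y|)/n$ satisfies $W_j\ge\mu/2$ if $j\in S_0$ and $|W_j|\le\mu/4$ otherwise.

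For fixed $q$ and large $p$, any fixed power below one is therefore reached with $n=O(p)$. By Theorem 4, it is reached on the release with

$$N=O\big(p\,(1+\log p/\epsilon)\big).$$

This compares with about $p^3$ records at $\epsilon=1$ in Tao and Javanmard (2025). Tailored algorithms already estimate $\theta_0$ privately from nearly linear sample sizes (Varshney et al., 2022). Here the near-linear bound follows from a general theorem and comes with a data release and exact FDR control.

## 5 Lower Bounds

### 5.1 The Cost of One Analysis

The next bound applies to all private selection procedures. They need not use knockoffs or release data. We interpret $1/0$ as $\infty$.

**Theorem 5.** Let $n\ge n_0$ and $K\ge2$. There is a finite family of laws, with independent uniform covariates and a $K$-valued response, for which the following hold.

1. One knockoff statistic $W$ on $n$ records has $\mathrm{Power}_{0.1}(W)\ge0.9$ under every law in the family.
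2. Let $\epsilon>0$ and $0\le\delta\le\epsilon/100$. If an $(\epsilon,\delta)$-DP procedure on $N$ records has FDR at most $0.2$ and power at least $0.8$ under every law in the family, then
$$N\ge c\,n\Big(1+\frac1\epsilon\log\min\{nK,\epsilon/\delta\}\Big).$$

The proof, in Appendix H, is a packing argument in the style of Hardt and Talwar (2010).

Let $N^*(n,K,\epsilon,\delta)$ be the least $N$ with the following property. For every $p$, every $\nu$ and every knockoff statistic $W$ on $n$ records, some $(\epsilon,\delta)$-DP procedure on $N$ records satisfies two requirements under every law of a $K$-valued response. Its FDR is at most $0.2$, and its power is at least $0.8$ whenever $\mathrm{Power}_{0.1}(W)\ge0.9$. Theorems 2–5 with $\alpha=0.01$ determine this quantity.

**Corollary 1.** For all $n\ge n_0$, $K\ge2$, $\epsilon>0$ and $0\le\delta\le\epsilon/(nK)$,

$$N^*(n,K,\epsilon,\delta)=\Theta\Big(n\Big(1+\frac{\log(nK)}{\epsilon}\Big)\Big).$$

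### 5.2 The Cost of Many Analyses

Tao and Javanmard (2025, Section 1.2) point out that the privacy loss of a data release does not grow with the number of later analyses. The sample size needed for those analyses to retain power does grow.

**Theorem 6.** Let $n\ge n_0$ and $m\ge m_0$. There are laws $P_0,\dots,P_m$, with independent uniform covariates and a binary response, for which the following hold.

1. For each $\ell\ge1$, some knockoff statistic $W^\ell$ on $n$ records has $\mathrm{Power}_{0.1}(W^\ell)\ge0.9$ under $P_\ell$.
2. Let selections $\widehat S^1,\dots,\widehat S^m$ be computed from one $(\epsilon,\delta)$-DP release of $N$ records, with $\epsilon\le1$. If each $\widehat S^\ell$ has FDR at most $0.2$ under $P_0$ and power at least $0.8$ under $P_\ell$, then
$$N\ge c\,n\min\{\log m,1/\delta\}.$$

The proof is in Appendix I. Thus no purely private release with a dimension-free overhead preserves the power of all knockoff statistics. Some restriction, such as the list in Theorem 4, is necessary.

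**Remark 1.** Our bounds are tight in $(n,K,\epsilon)$ for fixed $m$. They are also tight in $m$ under pure privacy, for fixed $n$, $K$ and $\epsilon\le1$. We do not know whether $\log m$ and $\log(nK)/\epsilon$ should add or multiply. The lower bounds are worst-case, so particular models may be cheaper. We have not optimized the power of $\alpha$. Finally, $\mathcal M$ is obtained from the minimax theorem, and we do not know an efficient implementation.

# Supplementary Material

## A Proof of Lemma 1

**Existence.** For a law $\kappa$ on $\mathcal C^{kn}$ with block marginals $\kappa_1,\dots,\kappa_k$, put $F(\kappa)=H(\kappa)-\beta\sum_bH(\kappa_b)$. Let $\kappa^0$ be the law of $D$, which is strictly positive. Channels correspond to finite convex decompositions $\kappa^0=\sum_\tau\mathbb P(T=\tau)\kappa^\tau$, and

$$\Phi(T)=\sum_\tau\mathbb P(T=\tau)F(\kappa^\tau)-F(\kappa^0).$$

The graph of $F$ is a compact subset of a finite-dimensional space, so its convex hull is compact. The highest point of the hull above $\kappa^0$ gives a maximizer.

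Fix a maximizer and discard outputs of probability zero. Write $\mu(d,\tau)$, $\mu_b(a,\tau)$ and $\mu(\tau)$ for the mass functions of $(D,T)$, $(A_b,T)$ and $T$. Up to a constant independent of the channel,

$$\Phi(T)=H(D,T)-\beta\sum_bH(A_b,T)+(k\beta-1)H(T).\tag{5}$$

**Positivity.** Suppose $\mu(\cdot,\tau)$ vanishes somewhere. Changing one block at a time, we find $d,d'$ that differ only in some block $b$ and satisfy $\mu(d,\tau)=0<\mu(d',\tau)$. Choose $\tau'$ with $\mu(d,\tau')>0$, and move a small mass $x$ from $(d,\tau')$ to $(d,\tau)$.

The entropy $H(D,T)$ increases by $x\log(1/x)+O(x)$. The entropy $H(A_b,T)$ increases by at most $x\log(1/x)+O(x)$. Every other entropy in (5) changes by $O(x)$, because the affected probabilities were already positive. So $\Phi$ increases by at least $(1-\beta)x\log(1/x)-O(x)$, which is positive for small $x$. This contradicts maximality, and hence $\mu(d,\tau)>0$ everywhere.

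**Stationarity.** The maximizer is thus an interior point, subject to the constraints $\sum_\tau\mu(d,\tau)=\kappa^0(d)$. The derivative of (5) with respect to $\mu(d,\tau)$ must therefore be independent of $\tau$. For $d=(a_1,\dots,a_k)$ this gives

$$\mu(\tau\mid d)=\frac{1}{Z(d)}\,\mu(\tau)^{1-k\beta}\prod_{b=1}^k\mu_b(a_b,\tau)^\beta,\tag{6}$$

where $Z(d)$ is a normalizing constant.

**Privacy.** Let $\epsilon_*$ be the maximum of $\log[\mu(\tau\mid d)/\mu(\tau\mid d')]$ over all $\tau$ and all $d,d'$ differing in one record. It is finite by positivity.

Fix such a pair. Say that block $b$ equals $a$ in $d$ and $a'$ in $d'$, with the record $z$ replaced by $z'$. We have

$$\mu_b(a,\tau)=\sum_{\omega,\,d_{-b}}\mathbb P(\omega)\,P_\omega^n(a)\,P_\omega^{(k-1)n}(d_{-b})\,\mu(\tau\mid a,d_{-b}),$$

where $d_{-b}$ ranges over all values of the other blocks. Compare each term with the corresponding term for $a'$. The ratio $P_\omega(z)/P_\omega(z')$ is within a factor $e^L$ of $\bar Q(z)/\bar Q(z')$. The ratio of channel probabilities is within a factor $e^{\epsilon_*}$ of $1$. Hence, for every $\tau$,

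$$\Big|\log\frac{\mu_b(a,\tau)}{\mu_b(a',\tau)}-\log\frac{\bar Q(z)}{\bar Q(z')}\Big|\le L+\epsilon_*.$$

By (6), as $\tau$ varies, $\log[\mu(\tau\mid d)/\mu(\tau\mid d')]$ stays in an interval of length $2\beta(L+\epsilon_*)$. This interval contains $0$, since both conditional laws have total mass one. Maximizing over $d,d'$ gives

$$\epsilon_*\le2\beta(L+\epsilon_*)=\epsilon\,\frac{L+\epsilon_*}{L+\epsilon},$$

which rearranges to $\epsilon_*\le\epsilon$.

**Information bound.** The conditional law of $(T,U)$ given $D$ is another channel with finitely many outputs. By maximality and the chain rule,

$$0\ge\Phi(T,U)-\Phi(T)=\beta\sum_bI(U;A_b\mid T)-I(U;D\mid T).$$

Since $I(U;D\mid T)\le\log M$, the second property follows. ∎

## B Proof of Theorem 1

Let $\Delta=\sqrt{\log M/(2k\beta)}$, which equals the claimed bound. Let $\omega=(\bar P,u(\cdot))$ range over pairs consisting of a law in $\mathcal P$ and a map from seeds to $[M]$. Define

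$$\Gamma(\mathcal M,\omega)=\mathbb E_\rho\big[\mathbb E_{A\sim\bar P^n}\psi_\rho(u(\rho),A)-\mathbb E_{D\sim\bar P^{kn}}\psi_\rho(u(\rho),\mathcal M(D))\big].$$

We need a single $\mathcal M$ with $\Gamma(\mathcal M,\omega)\le\Delta$ for all $\omega$.

The $\epsilon$-DP channels from $\mathcal C^{kn}$ to $\mathcal C^n$ form a compact polytope, and $\Gamma$ is affine in $\mathcal M$. By compactness, it suffices to handle finitely many $\omega$ at a time. By the minimax theorem, it then suffices to find, for each finitely supported prior on $\omega$, an $\epsilon$-DP channel with $\mathbb E_\omega\Gamma(\mathcal M,\omega)\le\Delta$.

Given the prior, take $T$ from Lemma 1. Let $\mathcal M$ compute $T$, choose $b\in[k]$ uniformly, and output a fresh draw $A'$ from the conditional law of $A_b$ given $T$. This is post-processing of $T$, so it is $\epsilon$-DP.

Fix $\rho$ and let $U=u(\rho)$, which is a function of $\omega$. Given $(b,T)$, the law of $(U,A')$ is the product of the marginals of $(U,A_b)$. Pinsker's and Jensen's inequalities give

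$$\mathbb E\,\psi_\rho(U,A_b)-\mathbb E\,\psi_\rho(U,A')\le\sqrt{\frac1{2k}\sum_{b=1}^kI(U;A_b\mid T)}\le\Delta.$$

Given $\omega$, the block $A_b$ has law $\bar P^n$. Averaging over $\rho$ therefore yields $\mathbb E_\omega\Gamma(\mathcal M,\omega)\le\Delta$. ∎

## C Proof of Lemma 2

Order the nonzero coordinates by decreasing $|w_j|$, breaking ties by index. Let $\Sigma_i$ be the sum of the signs of $\chi_jw_j$ over the null coordinates among the first $i$.

Suppose exactly $i\ge r$ coordinates reach the threshold. There $R^-\le(1-\alpha)R^+$, so $R^+-R^-\ge\alpha R^+\ge\alpha i/2$. Non-null coordinates contribute at most $s_0\le\alpha i/4$ to this difference. Hence $\Sigma_i\ge\alpha i/4$.

The process $\exp(\alpha\Sigma_i/4-i\alpha^2/32)$ is a nonnegative supermartingale starting at $1$. On the event in question it reaches $e^{r\alpha^2/32}$, so the maximal inequality proves the first claim. The second follows from $e^{-100/(32\alpha)}\le\alpha/8$. ∎

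## D Proof of Lemma 3

Put $\eta=\alpha^2/10$, $v=6/(\alpha\eta^2)$ and $B=\lceil(2\Lambda v)^2/\eta\rceil$. The *scale* of $s_0$ is the least power $s$ of $1+\eta$ with $s\ge s_0$. The integers in $\mathcal I$ have $O(\eta^{-1}\log(1/\alpha))$ different scales.

**The seed.** It has three independent parts:

- a uniform sign vector $\zeta\in\{\pm1\}^p$;
- a uniformly random function $h:[p]\to[B]$;
- for each scale $s$, a set $J_s$ containing each coordinate independently with probability $\pi_s=\min\{1,v/s\}$.

**The message.** Given $(S_0,g,q)$, let $s$ be the scale of $s_0$, and write $J=J_s$ and $\pi=\pi_s$. Let $\bar q$ be $q$ rounded up to a multiple of $\alpha/2$. The message $u(\rho)$ consists of $s$, $\bar q$ and the list of pairs $(h(j),g_j)$ for $j\in S_0\cap J$. A list longer than $2v$ is replaced by the empty list. Thus $\log|\mathcal U|=O(v\log B)=O(\alpha^{-6})$.

**The quantities to estimate.** Let $o_j=g_j$ on $S_0$ and $o_j=\zeta_j$ elsewhere. Then $\overline{\mathrm{TPP}}_q(g\circ w)=\mathbb E_\zeta\mathrm{TPP}_q(o\circ w)$ for every level $q$. For the vector $o\circ w$, consider the counts $R^+(t)$, $R^-(t)$ and $V(t)=|\{j\in S_0:o_jw_j\ge t\}|$. For $t>0$ they equal

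$$R^\pm(t)=|\{j:\pm\zeta_jw_j\ge t\}|+\sum_{j\in S_0,\ |w_j|\ge t}\big(\mathbf 1\{\pm g_jw_j>0\}-\mathbf 1\{\pm\zeta_jw_j>0\}\big),$$

$$V(t)=\sum_{j\in S_0,\ |w_j|\ge t}\mathbf 1\{g_jw_j>0\}.$$

Every summand lies in $[-1,1]$. Define $\widehat R^\pm(t)$ and $\widehat V(t)$ by restricting each sum to $j\in J$ and multiplying it by $1/\pi$.

**The function $\phi$.** Call $t\in\{|w_1|,\dots,|w_p|\}\setminus\{0\}$ *admissible* if at most $\Lambda s$ coordinates have $|w_j|\ge t$. Let $\mathrm{Top}$ be the set of coordinates that reach some admissible threshold, so $|\mathrm{Top}|\le\Lambda s$.

Given the seed, the message and $w$, treat $j\in\mathrm{Top}\cap J$ as a member of $S_0$ if $h(j)$ appears in the list, and take the first matching sign as $g_j$. Compute the three estimates from this information. Let $\phi_\rho(u,w)$ be the maximum of $\widehat V(t)/s$ over admissible $t$ satisfying

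$$1+\widehat R^-(t)\le\bar q\,\widehat R^+(t)+2\eta s,\tag{7}$$

clipped to $[0,1]$. Set it to $0$ if there is no such $t$.

**A good event.** Fix $w$. We exclude three failures.

1. The list is too long. Its length has mean and variance at most $v$, so this has probability at most $1/v\le\eta$.
2. The function $h$ is not injective on $J\cap(S_0\cup\mathrm{Top})$. A union bound gives probability at most $(2\Lambda s\pi)^2/B\le\eta$.
3. One of $\widehat R^\pm(t),\widehat V(t)$ has error greater than $\eta s$ for some $t$. Given $\zeta$, order $S_0$ by decreasing $|w_j|$. Each error is then a partial sum of independent centered variables, of total variance at most $s_0(1-\pi)/\pi\le s^2/v$. Kolmogorov's inequality bounds the probability by $3/(v\eta^2)=\alpha/2$.

Outside an event of probability $\alpha/2+2\eta$, the estimates are computed correctly at all admissible $t$ and have error at most $\eta s$. We work on this good event.

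**The lower inequality.** Let $t=\widehat t_q(o\circ w)$. If $t=\infty$, then $\mathrm{TPP}_q(o\circ w)=0\le\phi$. If $t$ is admissible, then

$$1+\widehat R^-(t)\le\bar qR^+(t)+\eta s\le\bar q\,\widehat R^+(t)+2\eta s,$$

so (7) holds. Since $s\le(1+\eta)s_0$, we get $\phi\ge V(t)/s-\eta\ge\mathrm{TPP}_q(o\circ w)-2\eta$. By Lemma 2, $t$ is finite and inadmissible with probability at most $\alpha/8$. The total loss in expectation is at most $\alpha/2+\alpha/8+4\eta\le2\alpha$.

**The upper inequality.** Any admissible $t$ satisfying (7) has $1+R^-(t)\le\bar qR^+(t)+4\eta s$. If $V(t)\ge\alpha s$, then $R^+(t)\ge\alpha s$, and so $4\eta s\le\alpha R^+(t)/2$. It follows that $1+R^-(t)\le(q+\alpha)R^+(t)$. Thus $t\ge\widehat t_{q+\alpha}(o\circ w)$ and $V(t)/s\le\mathrm{TPP}_{q+\alpha}(o\circ w)$. Otherwise $V(t)/s<\alpha$.

In both cases $\widehat V(t)/s\le\mathrm{TPP}_{q+\alpha}(o\circ w)+\alpha+\eta$, so $\phi$ obeys the same bound. Adding the failure probability, the excess in expectation is at most $3\alpha/2+3\eta\le2\alpha$. ∎

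## E Proof of Lemma 4

The *pattern* of $w$ records its signs and the weak ordering of its absolute values. There are finitely many patterns, and the pattern determines $\widehat S_q(w)$ for every $q$. Let $F_\ell(A)$ be the probability vector of the pattern of $W^\ell(A)$ given $A$.

Write $[A]$ for the cells of the records in $A$. Given $A$, the pattern of $\bar W^\ell([A])$ has probability vector $\mathbb E_{Q^n}[F_\ell\mid[A]]$. Take a refining sequence of finite partitions generating the Borel sets. By martingale convergence, these vectors converge to $F_\ell$ in $L^1(Q^n)$. Choose a partition for which the $Q^n$-expected total variation distance is at most $\alpha K^{-n}$ for every $\ell$.

Since $P^n\le K^nQ^n$, the patterns of $W^\ell(A)$ and $\bar W^\ell([A])$ are within total variation distance $\alpha$ under $P^n$. Finally, $\bar A=[A]$ except with probability at most $n\gamma=\alpha$. ∎

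## F Proof of Lemma 5

Let $R_\ell=|\widehat S_{1-\alpha}(W^\ell(A))|$ for a block $A$. Lemma 2 and (2) give $P^n(R_\ell\ge\Lambda s_0)\le\alpha/8$ for every $\ell$.

For the index $\ell$ in the hypothesis, $\mathrm{TPP}_q\ge\alpha/2$ with probability at least $\alpha/2$. Selected sets grow with the level, so $P^n(R_\ell\ge\alpha s_0/2)\ge\alpha/2$.

Every swap preserves $Q^n$, so Lemma 2 applies under $Q^n$ with an empty non-null set. Together with $P^n\le K^nQ^n$, it gives $\alpha/2\le K^ne^{-\alpha^3s_0/64}$. Hence $s_0\le r_{\max}$.

By Hoeffding's inequality, except with probability $(m+1)e^{-k_0\alpha^2/128}$,

$$f(r)\le\tfrac3{16}k_0\alpha\ \text{ for all }r\ge\Lambda s_0,\qquad f(\lceil\alpha s_0/2\rceil)\ge\tfrac5{16}k_0\alpha.\tag{8}$$

The largest $r$ with $f(r)\ge k_0\alpha/4$ has a nonnegative score. So, except with probability $(r_{\max}+1)e^{-\epsilon k_0\alpha/32}$, the sampled index has score greater than $-k_0\alpha/16$. This means that $f(\widehat r)>\frac3{16}k_0\alpha$ and $f(\widehat r+1)<\frac5{16}k_0\alpha$.

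As $f$ is nonincreasing, (8) now gives $\alpha s_0/2\le\widehat r<\Lambda s_0$. Since $\log((r_{\max}+1)/\alpha)=O(L)$, the two failure probabilities sum to at most $\alpha$ when $C_2$ is large enough. ∎

## G Proof of Theorem 4

The bound on $N$ follows from the definitions of $k_0$ and $k$. For the power, we may assume $\mathrm{Power}_q(W^\ell)\ge\alpha$. Condition on $g$ and on a value of $\widehat r$ with $s_0\in[\widehat r/\Lambda,2\widehat r/\alpha]$.

Let $\bar P$ be the law of a smoothed record, and let $\bar A\sim\bar P^n$. Take $u(\rho)$ from Lemma 3 for $(S_0,g,q)$, and put $\Psi(a)=\mathbb E_\rho\psi_\rho((\ell,u(\rho)),a)$.

We have $g\circ\bar W^\ell(g\bar A)\overset d=\bar W^\ell(\bar A)$, and the law of this vector is invariant under null swaps. The first inequality of (4) and Lemma 4 therefore give

$$\mathbb E\,\Psi(g\bar A)\ge\mathbb E\,\mathrm{TPP}_q(\bar W^\ell(\bar A))-2\alpha\ge\mathrm{Power}_q(W^\ell)-4\alpha.$$

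Apply Theorem 1 to $g\bar P\in\mathcal P$ with $M=m|\mathcal U|$. By the choice of $k$,

$$\mathbb E\,\Psi(\mathcal M(g\bar D))\ge\mathrm{Power}_q(W^\ell)-5\alpha.$$

Next, $g\circ\bar W^\ell(\mathcal M(g\bar D))$ has the same conditional law as $W^\ell(A^*)$. The second inequality of (4) gives

$$\mathbb E\big[\overline{\mathrm{TPP}}_{q+\alpha}(W^\ell(A^*))\mid g,\widehat r\,\big]\ge\mathrm{Power}_q(W^\ell)-7\alpha.$$

By Lemma 5, removing the conditioning costs at most another $\alpha$. The proof of Theorem 2 shows that the unconditional law of $W^\ell(A^*)$ is invariant under null swaps. We may therefore replace $\overline{\mathrm{TPP}}$ by $\mathrm{TPP}$ in the unconditional expectation. ∎

## H Proof of Theorem 5

**The family.** Let $B=\lfloor(n(K-1)/5)^{1/10}\rfloor$, $J=\lfloor B/1000\rfloor$ and $p=10J$. Divide the coordinates into $J$ ordered groups of ten. Let all covariates and knockoffs be independent and uniform on $(0,1]$, and put $\xi_j=\lceil BX_j\rceil$ and $\widetilde\xi_j=\lceil B\widetilde X_j\rceil$.

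For $n\ge n_0$ we can fix a set $E\subset[B]^{10}$ of size $K-1$, and

$$\pi:=\frac{K-1}{B^{10}}\in\Big[\frac5n,\frac{5120}n\Big].$$

For each group $G$, define $P_G$ by setting $y=\xi_G$ if $\xi_G\in E$, and $y=0$ otherwise. The response has $K$ possible values, which may be encoded as real numbers. The non-null set is $G$.

**The non-private statistic.** Put $W=0$ if all responses are zero. Otherwise take the first record with $y\ne0$. If $j$ is the $i$th member of its group, put

$$W_j=\mathbf 1\{\xi_j=y(i)\}-\mathbf 1\{\widetilde\xi_j=y(i)\},$$

where $y(i)$ is the $i$th component of that response. This is a knockoff statistic.

Under $P_G$, $W$ is the indicator vector of $G$ with probability at least $1-e^{-5}-2p/B\ge0.9$. In that case the filter at level $0.1$ selects $G$.

**The private lower bound.** Let $\widehat S$ be the private selection. The events $F_G=\{|\widehat S\cap G|>|\widehat S|/2\}$ are disjoint. Under $P_G$, the selection is nonempty with probability at least $0.8$. By Markov's inequality, its false discovery proportion is at least $1/2$ with probability at most $0.4$. Hence $\mathbb P_G(F_G)\ge0.4$.

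Let $D^0$ be the dataset with all responses set to zero. Its law does not depend on $G$, so some group satisfies $\mathbb P(F_G\text{ on input }D^0)\le1/J$. With probability at least $0.9$, the real dataset differs from $D^0$ in at most $d=\lfloor10N\pi\rfloor$ records. Applying Definition 2 up to $d$ times, and using $\sum_{i<d}e^{i\epsilon}\le e^{d\epsilon}/\epsilon$, we obtain

$$0.3\le e^{d\epsilon}\,(1/J+\delta/\epsilon).$$

For $n\ge n_0$ and $\delta\le\epsilon/100$, this gives

$$d\epsilon\ge\log\big(0.15\min\{J,\epsilon/\delta\}\big)\ge\tfrac1{20}\log\min\{nK,\epsilon/\delta\}.$$

In particular, the integer $d$ is at least $1$. The theorem follows from $N\ge d/(10\pi)\ge dn/51200$. ∎

## I Proof of Theorem 6

**The family.** Use a coordinate labeled $0$ and disjoint groups $G_1,\dots,G_m$ of ten further coordinates each. All covariates and knockoffs are independent and uniform on $(0,1]$. Put $\pi=2^{16}/n$, which is at most $1/2$ for $n\ge n_0$. Under $P_\ell$, let

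$$y=\mathbf 1\{X_0\le\pi\}\prod_{j\in G_\ell}\mathbf 1\{X_j\le1/2\}.$$

Under $P_0$, replace the product by an independent Bernoulli$(2^{-10})$ variable. The non-null set is $G_\ell\cup\{0\}$ under $P_\ell$ and $\{0\}$ under $P_0$.

**The non-private statistics.** For $j\in G_\ell\cup\{0\}$, let

$$W_j^\ell=\mathbf 1\{X_{ij}\le1/2\text{ whenever }y_i=1\}-\mathbf 1\{\widetilde X_{ij}\le1/2\text{ whenever }y_i=1\},$$

and let $W_j^\ell=0$ otherwise. Under $P_\ell$, the number of positive responses is binomial with mean $64$. By Chebyshev's inequality, it is at least $20$ with probability at least $0.96$. In that case all eleven entries equal $1$, except with probability at most $11\cdot2^{-20}$. So $\mathrm{Power}_{0.1}(W^\ell)\ge0.9$.

**The private lower bound.** The set $F=\{\ell:|\widehat S^\ell|\ge2\}$ is an $(\epsilon,\delta)$-DP output. Under $P_0$, the event $\ell\in F$ forces a false discovery proportion of at least $1/2$, so $\mathbb P_0(\ell\in F)\le0.4$. The power requirement gives $\mathbb P_\ell(\ell\in F)\ge0.8-1/11\ge0.7$.

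We bound this gap one record at a time, as in fingerprinting arguments (Bun et al., 2014). All remaining expectations are under $P_0$.

Let $\lambda_\ell=dP_\ell/dP_0$. It equals $1$ when $X_0>\pi$. When $X_0\le\pi$, it equals $1/P_0(y\mid X_0)$ if $y$ agrees with the product over $G_\ell$, and $0$ otherwise. Given $(X_0,y)$, the variables $\lambda_\ell$ are independent with mean one. It follows that

$$\mathbb E(\lambda_\ell-1)(\lambda_{\ell'}-1)=\pi\,\mathbf 1\{\ell=\ell'\},\qquad\mathbb E|\lambda_\ell-1|\le\pi,\tag{9}$$

where the second bound uses Cauchy–Schwarz on the event $X_0\le\pi$.

Put $\Pi_{\ell,i}=\prod_{i'\le i}\lambda_\ell(z_{i'})$ and

$$\Delta_i(F)=\frac1m\sum_{\ell\in F}\Pi_{\ell,i-1}\big(\lambda_\ell(z_i)-1\big).$$

A change of measure and telescoping give

$$0.3\le\frac1m\sum_{\ell=1}^m\big[\mathbb P_\ell(\ell\in F)-\mathbb P_0(\ell\in F)\big]=\sum_{i=1}^N\mathbb E\,\Delta_i(F).$$

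Let $F^{(i)}$ be the output when $z_i$ is replaced by a fixed record. For fixed data, the function $|\Delta_i(\cdot)|$ is bounded by $m^{-1}\sum_\ell\Pi_{\ell,i-1}|\lambda_\ell(z_i)-1|$, whose expectation is at most $\pi$. Integrating the privacy inequality over the level sets of $|\Delta_i(\cdot)|$ gives

$$\mathbb E|\Delta_i(F)|\le e^\epsilon\,\mathbb E|\Delta_i(F^{(i)})|+\delta\pi.$$

The record $z_i$ is independent of $F^{(i)}$ and the earlier records jointly. By (9), $\mathbb E\,\Delta_i(F^{(i)})^2\le\pi(1+\pi)^N/m$. Since $\Delta_i$ vanishes unless $X_{i0}\le\pi$, Cauchy–Schwarz gives $\mathbb E|\Delta_i(F^{(i)})|\le\pi e^{N\pi/2}/\sqrt m$. With $x=N\pi$, we conclude that

$$0.3\le\frac{x\,e^{\epsilon+x/2}}{\sqrt m}+x\delta\le\frac{e^{1+x}}{\sqrt m}+x\delta.$$

For $m\ge m_0$, this forces $x\ge\min\{\frac14\log m,\ 0.15/\delta\}$. Since $N=nx/2^{16}$, the theorem follows. ∎
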